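# Adding Links from Seeds to Control Plurality Elections: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** A campaign that spreads through a social network can reach more voters if its initial supporters are given new connections. Corò, D'Angelo and Velaj studied how to choose such links under plurality voting and the Independent Cascade Model. They showed that the expected gain of the target candidate is monotone and submodular in the added links, and deduced a $\frac13(1-1/e-\epsilon)$-approximation for the increase in the margin of victory. We give a short, self-contained proof of both results. It rests on two facts: a shortest path from the supporters uses at most one new link, and a converted voter improves the margin by at least one and at most two. For the same greedy algorithm, with the gain evaluated exactly or with small relative error, the proof gives the larger factor $1-1/\sqrt e-\epsilon$. As a complement, we show that with exact evaluations and arbitrary tie-breaking the worst-case ratio of this algorithm is $0.4328\ldots$.

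**Keywords:** election control; influence maximization; link recommendation; submodularity; greedy algorithms

## 1. Introduction

The reach of a political message on social media depends on the contacts of those who first share it. A party can therefore prepare a campaign by creating links from its supporters to other users. To understand how exposed an election is to this practice, we need to know how well a limited number of links can be chosen.

Corò et al. [1] formalized this question in the model of Wilder and Vorobeychik [2]. A message spreads from a fixed set of seeds by an independent cascade, every new link starts at a seed, and the election is decided by plurality. Their main theorem states that the expected number of votes gained by the target candidate is a monotone submodular function of the added links ([1], Theorem 1). They conclude that a greedy algorithm approximates the increase in the Margin of Victory (MOV) within $\frac13(1-1/e-\epsilon)$ ([1], Corollary 1).

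Their proof has three parts:

1. Monotonicity and submodularity are obtained by two computations that match live-edge graphs across different probability spaces, one space for each set of links.
2. The theorem of Nemhauser et al. [3] gives an approximation for the gain.
3. A reduction from [4] passes from the gain to the MOV. It follows three opponents: the strongest one initially, under the computed solution, and under the optimum.

### 1.1. Original Contribution

We replace the first part with one set identity (Lemma 1), and the other two with one recurrence on the MOV itself (Theorem 2). We never compute the probability of a live-edge graph or follow a particular opponent. The whole proof is in Section 5, and it uses nothing beyond the definition of the model.

The result is also stronger. When the gain is evaluated exactly or with small relative error, as the analysis in [1] requires, the factor rises from $\frac13(1-1/e)\approx0.211$ to $1-1/\sqrt e\approx0.393$, up to $\epsilon$. This holds for all graphs, weights, seed sets and numbers of candidates.

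Two complements follow, and the main proof needs neither. Section 6 bounds the cost of the evaluations. Section 7 finds the worst-case ratio of the algorithm under exact evaluations and arbitrary tie-breaking.

## 2. Related Work

Wilder and Vorobeychik [2] introduced election control through the choice of seeds and obtained the factor $\frac13(1-1/e)$. The loss of a factor three reappears in the work of Corò et al. [5] on scoring rules and in the general reduction of Abouei Mehrizi et al. ([4], Theorem 3). The remark that a converted voter counts once or twice against a fixed opponent is already in [2]. Castiglioni et al. ([6], Theorem 2) lose a factor two rather than three, apart from a term due to multiple messages, in a model where every voter can be converted. Our step is to compare the *increments* of the gain and of the MOV in each round of the algorithm. We have not found this argument, or the resulting factors, in earlier work on election control.

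D'Angelo et al. [7] proved that the expected spread is submodular in the links added to the seeds, and the proof in [1] follows theirs. Corò et al. [8] reduced the choice of links to a seed selection problem. Chen et al. ([9], Lemma 4.1) used the fact that a live link turns its head into a seed to design a fast estimator. Lemma 1 expresses the same phenomenon, in a form that needs neither an auxiliary instance nor a theorem on seed selection. Fixing all coin flips in advance is the method of Kempe et al. [10].

Finally, the greedy recurrence is that of Nemhauser et al. [3]. The variant that loses a constant in each round is familiar from greedy algorithms with approximate oracles; see Goundan and Schulz [11]. Splitting a greedy run into phases, as we do in Section 7, is also a known device; see, e.g., Kulik et al. [12].

## 3. Preliminaries

### 3.1. The Independent Cascade Model

A social network is a directed graph $G=(V,E)$ with weights $p:V\times V\to[0,1]$ and a set $A_0\subseteq V$ of *seeds*. As in [1], we use the live-edge description of the cascade [10]. Each edge $(u,v)$ is *live* with probability $p_{uv}$, independently of the others. A node is *influenced* if it can be reached from $A_0$ by a path of live edges, possibly of length zero.

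A set function $z$ is *monotone* if its marginal gains $z(S\cup\{\ell\})-z(S)$ are non-negative. It is *submodular* if $z(S\cup\{\ell\})-z(S)\ge z(T\cup\{\ell\})-z(T)$ whenever $S\subseteq T$ and $\ell\notin T$.

## 4. Problem Statement

Each node is a voter who ranks $m\ge2$ candidates and votes for the first. An influenced voter moves the *target candidate* $c_*$ up by one position, unless it is already first. Let $V_c^1$ be the set of voters who initially rank $c$ first, and let $W$ be the set of those who rank $c_*$ second. The voters who change their vote are exactly the influenced members of $W$. We call them *converts*.

The manipulator may add edges from $D=(A_0\times V)\setminus E$, which we call *links*. We flip the coins once, for all of $E\cup D$. For $S\subseteq D$, let

$$R(S)=\{w\in W: w\text{ is reachable from }A_0\text{ by live edges of }E\cup S\},\qquad g(S)=\mathbf E\,|R(S)|.$$

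The coins of links outside $S$ play no role in $R(S)$, so $R(S)$ is distributed as the set of converts in the network $(V,E\cup S)$. The expected final scores are

$$F(c_*,S)=|V_{c_*}^1|+g(S),\qquad F(c,S)=\mathbf E\,|V_c^1\setminus R(S)|\quad(c\ne c_*).$$

The objective of [1] is the increase in the lead of $c_*$ over its strongest opponent:

$$\mathrm{MOV}(S)=g(S)+\max_{c\ne c_*}|V_c^1|-\max_{c\ne c_*}F(c,S).$$

No opponent gains votes, so $\mathrm{MOV}(S)\ge g(S)\ge0$.

Given a budget $B$, which we may assume satisfies $1\le B\le|D|$, a set $S\subseteq D$ is *feasible* if $|S|\le B$. The *election control problem* is to find a feasible set $S^*$ of maximum MOV. We write $g^*$ for the maximum of $g$ over feasible sets.

In [1], the change in score $g^+_{A_0}(c_*,S)$ is written both as $g(S)$ and as $g(S)-g(\emptyset)$. These differ by a constant, so they have the same marginal gains, and Theorem 1 below covers both.

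As an example, suppose that two opponents are tied and that there are no converts without links. Let two links each convert one voter, taken from different opponents. Each link alone has MOV $1$, and together they have MOV $3$. Thus the MOV itself need not be submodular.

## 5. Approximation Result

We first show that $g$ is monotone and submodular. We then compare its increments with those of the MOV and analyze the greedy algorithm.

**Lemma 1.** *For every outcome of the coins and all $S,T\subseteq D$, we have $R(S\cup T)=R(S)\cup R(T)$.*

**Proof.** The inclusion $\supseteq$ is clear. For $w\in R(S\cup T)$, take a shortest live path from $A_0$ to $w$ in $E\cup S\cup T$. Only its first node is a seed, and every link starts at a seed, so it contains at most one link. Hence it lies in $E\cup S$ or in $E\cup T$. $\square$

The main theorem of [1] follows at once.

**Theorem 1.** *The function $g$ is monotone and submodular on the subsets of $D=(A_0\times V)\setminus E$.*

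**Proof.** By Lemma 1,

$$g(S\cup\{\ell\})-g(S)=\mathbf E\,|R(\{\ell\})\setminus R(S)|.$$

The right-hand side is non-negative, and it cannot increase when $S$ grows. $\square$

**Lemma 2.** *If $S\subseteq T\subseteq D$ and $d=g(T)-g(S)$, then $d\le\mathrm{MOV}(T)-\mathrm{MOV}(S)\le2d$.*

**Proof.** In passing from $S$ to $T$, votes move only from opponents to $c_*$. So the score of $c_*$ rises by $d$, and the score of each opponent falls by an amount in $[0,d]$. The maximum of the opponents' scores therefore also falls by an amount in $[0,d]$. $\square$

The algorithm GREEDY of [1] starts from $S_0=\emptyset$. In round $i=0,\dots,B-1$ it obtains $S_{i+1}$ by adding a link $\ell\in D\setminus S_i$ that maximizes $g(S_i\cup\{\ell\})$, and it returns $S=S_B$. To allow for estimates, we say that a run has *tolerance* $\eta\ge0$ if every chosen link comes within $\eta$ of this maximum. Exact evaluations give $\eta=0$.

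**Theorem 2.** *If GREEDY runs with tolerance $\eta$, then its output $S$ satisfies, for every feasible $T$,*

$$\mathrm{MOV}(S)\ge\Big(1-\frac1{\sqrt e}\Big)\mathrm{MOV}(T)-B\eta,\qquad g(S)-g(\emptyset)\ge\Big(1-\frac1e\Big)\big(g(T)-g(\emptyset)\big)-B\eta.$$

**Proof.** Let $\gamma_i=g(S_{i+1})-g(S_i)$. No link has marginal gain above $\gamma_i+\eta$ at $S_i$. Adding the links of $T$ one at a time, we get from Theorem 1

$$g(S_i\cup T)-g(S_i)\le B(\gamma_i+\eta).\tag{1}$$

Let $\Delta_i=\mathrm{MOV}(T)-\mathrm{MOV}(S_i)$. Applying Lemma 2 in turn to $T\subseteq S_i\cup T$, to $S_i\subseteq S_i\cup T$ and to $S_i\subseteq S_{i+1}$ gives

$$\Delta_i\;\le\;\mathrm{MOV}(S_i\cup T)-\mathrm{MOV}(S_i)\;\le\;2B(\gamma_i+\eta)\;\le\;2B(\Delta_i-\Delta_{i+1}+\eta).$$

Thus $\Delta_{i+1}\le(1-\frac1{2B})\Delta_i+\eta$. Since $0\le\Delta_0\le\mathrm{MOV}(T)$, we obtain

$$\Delta_B\le e^{-1/2}\Delta_0+B\eta\le e^{-1/2}\,\mathrm{MOV}(T)+B\eta,$$

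which is the first claim. The second follows from the same lines with $g-g(\emptyset)$ in place of MOV and $B$ in place of $2B$. $\square$

**Corollary 1.** *Let $\epsilon\ge0$. Suppose that GREEDY evaluates $g$ with additive error at most $\epsilon g^*/(2B)$, as it does if the relative error is at most $\epsilon/(2B)$. Then $g(S)\ge(1-1/e-\epsilon)g^*$ and*

$$\mathrm{MOV}(S)\ge\Big(1-\frac1{\sqrt e}-\epsilon\Big)\mathrm{MOV}(S^*).$$

**Proof.** The run has tolerance $\eta=\epsilon g^*/B$. Apply Theorem 2, using $g(\emptyset)\ge0$ and $g^*\le\mathrm{MOV}(S^*)$. $\square$

Since $1-1/\sqrt e>\frac13(1-1/e)$, replacing $\epsilon$ with $\epsilon/3$ gives Corollary 1 of [1]. This completes the proof of both results.

## 6. Bounding the Running Time

GREEDY makes at most $B|D|$ evaluations of $g$. Corollary 1 of [1] states no time bound, but the discussion after it proposes to estimate $g$ from polynomially many live-edge graphs. This needs care, because $g$ counts only voters in $W$ and may be exponentially small. We use two external results, in this section only.

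- *Hoeffding's inequality* [13]. The mean of $N$ independent copies of a random variable with values in $[0,n]$ differs from its expectation by more than $a$ with probability at most $2\exp(-2Na^2/n^2)$.
- *Two-terminal reliability* (Feng, Fu and Guo [14], Theorem 1; a preprint). Consider a directed graph whose edges are live independently with given rational probabilities. There is a fully polynomial randomized approximation scheme for the probability that a node $s$ reaches a node $t$. After the usual median amplification, it achieves relative error $\xi$ with probability $1-\delta$, in time polynomial in the input size, $1/\xi$ and $\log(1/\delta)$.

**Proposition 1.** *Let $\epsilon,\delta\in(0,1)$. The accuracy required by Corollary 1 can be achieved in all evaluations, with probability at least $1-\delta$, in either of the following ways.*

*(a) Given a bound $0<\lambda\le g^*$, by sampling $N=\lceil2(B|V|/(\epsilon\lambda))^2\ln(2B|D|/\delta)\rceil$ fresh live-edge graphs per evaluation.*

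*(b) For arbitrary rational weights, by using [14], in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof.** (a) By Hoeffding's inequality, each sample mean errs by more than $\epsilon\lambda/(2B)$ with probability at most $\delta/(B|D|)$. Take a union bound.

(b) Add a source $s$ joined to all seeds by edges of weight $1$, and delete edges of weight $0$. Then $g(S)=\sum_{w\in W}\mathbf P(s\text{ reaches }w)$ in the network augmented by $S$. Estimate each term with relative error $\epsilon/(2B)$ and failure probability $\delta/(B|D||V|)$, and take a union bound. $\square$

For any seed $u$ and any $w\in W$, the edge $(u,w)$ is present or can be added, so $g^*\ge p_{uw}$. Plain sampling therefore takes polynomial time as soon as one such weight is at least inverse polynomial.

For arbitrary weights, reliability is part of the problem, whichever proof is used. Take a graph in which $s$ reaches $t$ with probability $\rho$, and add isolated nodes $u$ and $w$. Let $m=2$, $B=1$, $A_0=\{u\}$ and $W=\{t,w\}$. Give the links $(u,s)$ and $(u,w)$ weights $1$ and $q$, and all other links weight $0$. These two links have MOV $2\rho$ and $2q$, so every $\alpha$-approximation algorithm distinguishes $\rho>q/\alpha$ from $\rho<\alpha q$. When $\rho$ and $q$ are both exponentially small, polynomially many simulations are unlikely to show even one convert.

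## 7. Worst-Case Study

The same two lemmas determine the exact ratio of GREEDY. Let $\Omega=0.5671\ldots$ be the solution of $e^{-\Omega}=\Omega$.

**Theorem 3.** *With exact evaluations, GREEDY satisfies $\mathrm{MOV}(S)\ge(1-\Omega)\,\mathrm{MOV}(S^*)$. If ties may be broken arbitrarily, no larger constant holds, even with one seed, three candidates and weights in $\{0,1\}$.*

**Proof.** *The guarantee.* Let $a=g(S^*)$ and $r=g(S\cup S^*)-g(S)$. Let $\varphi$ be the piecewise linear function on $[0,1]$ that interpolates the values $\varphi(i/B)=g(S_i)$. For $i/B<t<(i+1)/B$, inequality (1) and Theorem 1 give

$$\varphi'(t)=B\gamma_i\ge g(S_i\cup S^*)-g(S_i)\ge\max\{a-\varphi(t),\,r\}.$$

By the first bound, $e^t(a-\varphi(t))$ is non-increasing, so $\varphi(\Omega)\ge(1-e^{-\Omega})a=(1-\Omega)a$. Using the second bound on $[\Omega,1]$, we get

$$g(S)=\varphi(1)\ge(1-\Omega)(a+r).$$

By Lemma 2,

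$$\mathrm{MOV}(S^*)+(g(S)+r-a)\le\mathrm{MOV}(S\cup S^*)\le\mathrm{MOV}(S)+2r.$$

Since $\mathrm{MOV}(S)-g(S)\ge0$, it follows that

$$\mathrm{MOV}(S^*)\le\big(\mathrm{MOV}(S)-g(S)\big)+(a+r)\le\frac{\mathrm{MOV}(S)}{1-\Omega}.$$

*Tightness.* We adapt the standard product example for greedy coverage. Let $B\ge3$, $k=\lceil\Omega B\rceil$ and $q=(1-1/B)^k$. Take a set $U=\{1,\dots,B\}^{k+1}$ of $M=B^{k+1}$ voters, with coordinates $x_0,\dots,x_k$, and define

$$O_j=\{x\in U:x_0=j\}\quad(1\le j\le B),\qquad H_i=\{x\in U:x_i=1\}\quad(1\le i\le k).$$

Let $H_{k+1},\dots,H_B$ be disjoint sets of $(B-1)^k=qM/B$ further voters each. For each of these $2B$ sets, create a hub with edges of weight $1$ to its members. Add an isolated seed whose links have weight $1$ to the hubs and $0$ elsewhere.

Voters in $\bigcup_iH_i$ rank $c_2\succ c_*\succ c_1$. The other $qM$ voters of $U$ rank $c_1\succ c_*\succ c_2$. The seed and the hubs rank $c_1\succ c_2\succ c_*$, as do enough additional isolated voters to keep $c_1$ the strongest opponent in every case. The MOV then counts converts from $c_1$ twice and converts from $c_2$ once.

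Suppose that the links to the hubs of $H_1,\dots,H_i$ have been chosen. If $i<k$, every unchosen set inside $U$ has marginal gain $(1-1/B)^iM/B$, which is at least the gain $qM/B$ of the sets outside $U$. If $i\ge k$, every unchosen set has gain $qM/B$. So GREEDY may choose $H_1,\dots,H_B$, and its MOV is

$$(1-q)M+(B-k)\,qM/B=(1-qk/B)M.$$

Choosing $O_1,\dots,O_B$ gives $(1+q)M$. As $B\to\infty$, both $k/B$ and $q$ tend to $\Omega$, so the ratio of these two values tends to $(1-\Omega^2)/(1+\Omega)=1-\Omega$. $\square$

## 8. Conclusions

For plurality elections under the Independent Cascade Model, with links that start at seeds, the results of Corò et al. follow from a union identity and a comparison of increments. Making this comparison in each greedy round removes the separate reduction from gain to margin and improves the approximation factor.

Theorem 3 shows the limit of selecting links by the gain of the target candidate alone with this greedy rule. We leave open how much better a polynomial-time algorithm can do, for an arbitrary number of candidates, by also considering which opponents lose the votes.
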